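# Capturing Recurring Temporal Rules with Polyhedral Embeddings: A Constant-versus-Linear Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal embedding model BoxTE captures individual cross-time inference patterns at specified time stamps. Temporal rules, however, usually recur at every time stamp and interact with one another. We determine when a finite set of recurring rules can be captured exactly and exclusively by polyhedral regions whose size does not grow with the horizon. We consider rules about one pair of entities, which covers hierarchy, inversion, intersection and mutual exclusion, but not composition. Exclusivity refers to rules with a bounded number of body atoms and arbitrary time offsets. The answer is a decidable logical condition, which we call *seamlessness*. A seamless rule set is captured over all integer time stamps by one box configuration with a linear read-out, in which time acts by the powers of a single matrix. For every other rule set, the least size (dimension times half-spaces per region) over $T$ time stamps is $\Theta(T)$, even with an arbitrary convex representation space and arbitrary dependence of the regions on time. Every rule set whose conclusions never precede their premises is seamless.

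## 1 Introduction

A *temporal knowledge graph* (TKG) records facts $r(x,y|\tau)$, stating that relation $r$ links $x$ to $y$ at time $\tau$. Embedding models predict missing facts from the geometry of learned representations. Their *inductive capacity* is described by the rules that this geometry can enforce without also enforcing unintended ones.

Messner, Abboud, and Ceylan (2022) brought this viewpoint to the temporal setting. Their model BoxTE gives every relation a *time-induced* region at each time stamp, so that cross-time patterns become inclusions between regions. They also observe that rigid patterns, which ignore time, extend to unseen time stamps.

Most temporal knowledge lies between these two cases. "Negotiation is followed by agreement one step later" is neither rigid nor tied to two dates. It *recurs*, and a model that has learned it should apply it indefinitely. Hence the question of this paper: *which sets of recurring rules can be captured for all time by an embedding of fixed size?*

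We answer this question for polyhedral regions in a convex representation space, and for rules about one pair of entities with boundedly many body atoms. There is exactly one obstruction. It occurs when the rules force some fact that holds both long before and long after a change to be interrupted during that change. We call a rule set without this obstruction *seamless*, and prove the following.

- Every seamless rule set is captured on the whole timeline by a variant of BoxTE with finitely many parameters. The variant replaces time bumps by the powers of one matrix, followed by a linear read-out.
- Every other rule set requires size $\Theta(T)$ over $T$ time stamps, whatever mechanism represents time. There are no intermediate growth rates.
- Seamlessness is decidable. It holds for all *forward* rule sets, whose conclusions never precede their premises, as in forecasting.

Thus, a single matrix captures every rule set that any polyhedral model can capture in sublinear size. These results concern representation: we make no claim about training, or about fitting a given TKG at the same time.

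## 2 Recurring Rules and Their Capture

We fix a finite set $\mathbf R$ of relations, the time stamps $\mathbb Z$, two variables $x,y$, and an integer $m\ge1$. An *atom* has the form $r(x,y|\tau)$ or $r(y,x|\tau)$. A *body* is a nonempty set of at most $m$ atoms. A *rule* is an implication $B\Rightarrow h$, where $B$ is a body and $h$ is an atom or $\bot$. For $m=2$, rules express all cross-time patterns of Messner et al. other than composition.

A *recurring rule set* $\Sigma$ is a finite set of rules, each asserted for all entities and under all shifts of time. It *entails* a rule if that rule holds in every, possibly infinite, TKG satisfying $\Sigma$.

A *polyhedral configuration* over a set $\mathbf T$ of time stamps has two parts:

- a convex set $\Omega\subseteq\mathbb R^d$, containing the possible representations of an entity pair;
- for each atom $a$ with time stamp in $\mathbf T$, a region $X_a$, which is the intersection of $\Omega$ with at most $f$ half-spaces.

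Its *size* is $df$, where $d,f\ge1$. Regions at different times need not be related in any way. The configuration *satisfies* $B\Rightarrow h$ if $\bigcap_{a\in B}X_a\subseteq X_h$, where $X_\bot=\emptyset$. It *captures* $\Sigma$ if, among all rules over $\mathbf T$, it satisfies precisely those entailed by $\Sigma$. This is exact and exclusive capture for our rule language.

We write $s_\Sigma(T)$ for the least size of a polyhedral configuration capturing $\Sigma$ over $\{1,\dots,T\}$. Asymptotic constants may depend on $\mathbf R$, $\Sigma$ and $m$.

## 3 Related Work

**Region-based embedding models.** Gutiérrez-Basulto and Schockaert (2018) construct convex models of quasi-chained rules. BoxE (Abboud et al. 2020) introduced bumps and studied the joint capture of rule languages. Our notion of capture corresponds to entailment closure together with strong faithfulness in the framework of Bourgaux et al. (2024). Our $O(T)$ upper bound uses the familiar device of taking the convex hull of indicator vectors, as do Lacerda, Ozaki, and Guimarães (2024). These works are atemporal, and treating each relation–time pair as a new relation gives sizes that grow with the horizon.

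**Temporal embedding models.** The closest work is BoxTE. Our lower bound applies to it, and also to TComplEx (Lacroix, Obozinski, and Usunier 2020) with thresholded scores, since these scores are linear in a coordinatewise product of the entity vectors. ChronoR (Sadeghian et al. 2021) represents time by rotation and scaling, which is also how our matrix acts in suitable complex coordinates.

**Geometric semantics for temporal logics.** Bourgaux, Ozaki, and Pan (2021) ask when temporally attributed ontologies have a convex model. Redlich and Bosse (2027) study box models of metric rules on a fixed finite trace. They also review a 2026 model of Hernández et al. that uses one box per concept and time point, and for which no single dimension suffices for all ontologies. We instead fix the rules, let the horizon grow, and classify every rule set. We know of no earlier such classification for polyhedral regions.

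**Tools.** The eventual periodicity behind Lemma A.1 is standard for temporal Horn rules (Chomicki and Imieliński 1988; Artale et al. 2021). We also use two classical facts. *Radon's theorem* states that any $d+2$ points in $\mathbb R^d$ can be split into two parts with intersecting convex hulls. *Pinsker's inequality* states that $\|\pi-\nu\|_1^2\le2\,\mathrm{KL}(\pi\|\nu)$ for probability vectors $\pi,\nu$.

## 4 A Box Embedding Model with Linear Time Evolution

### 4.1 Time as translation

In BoxTE, an entity $x$ has a base position $\boldsymbol e_x$ and a bump $\boldsymbol b_x$, and a relation $r$ has a head box $\boldsymbol r^h$ and a tail box $\boldsymbol r^t$. Given a time bump $\boldsymbol\tau^r$, the fact $r(x,y|\tau)$ holds when

$$\boldsymbol e_x+\boldsymbol b_y+\boldsymbol\tau^r\in\boldsymbol r^h,\qquad \boldsymbol e_y+\boldsymbol b_x+\boldsymbol\tau^r\in\boldsymbol r^t .$$

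This mechanism already fails on the persistence rule $r(x,y|\tau)\Rightarrow r(x,y|\tau+1)$. A bounded box contained in one of its translates equals that translate, so the converse rule is forced too.

### 4.2 Flow boxes

**Representation.** A *flow box configuration* keeps base positions, bumps and relation boxes, and allows box sides to be unbounded or single points. Instead of time embeddings, it has an invertible matrix $U$ and a read-out matrix $M$. The fact $r(x,y|\tau)$ holds when

$$MU^\tau(\boldsymbol e_x+\boldsymbol b_y)\in\boldsymbol r^h,\qquad MU^\tau(\boldsymbol e_y+\boldsymbol b_x)\in\boldsymbol r^t .$$

Entity vectors are unconstrained, so the pair $(\boldsymbol e_x+\boldsymbol b_y,\boldsymbol e_y+\boldsymbol b_x)$ ranges over a whole Euclidean space. This is a polyhedral configuration over $\mathbb Z$ with finitely many parameters.

**The role of scaling.** Our matrices $U$ permute the coordinates and scale them by positive numbers. Rotations alone would not suffice. If $U$ is orthogonal, then $U^{-1}$ is a limit of positive powers of $U$. For a closed region $X$, the inclusion $UX\subseteq X$ then gives $UX=X$, and persistence again forces its converse.

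## 5 Model Properties

### 5.1 Seamless rule sets

Let $A$ be the set of *letters* $r(x,y)$ and $r(y,x)$, for $r\in\mathbf R$. A *history* $w$ assigns a set $w(\tau)\subseteq A$ to each time, and we identify it with a set of atoms. It is *legal* if it satisfies all shifts of the rules of $\Sigma$, and of the rules obtained by swapping $x$ and $y$.

In a TKG satisfying $\Sigma$, every entity pair has a legal history. Conversely, every legal history defines such a TKG on two entities. Hence, a rule is entailed exactly when all legal histories satisfy it.

Shifts and intersections of legal histories are legal. A body $B$ is *consistent* if some legal history contains it, and then there is a least such history, $\mathrm{cl}(B)$.

**Definition 5.1.** Let $W,W'$ be periodic legal histories.

- The pair $(W,W')$ is *linked* if there is a $c\ge1$ such that, for every $n$, some consistent body $B$ has $\mathrm{cl}(B)=W$ on $[-n,-c]$ and $\mathrm{cl}(B)=W'$ on $[c,n]$.
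- A *bridge* from $W$ to $W'$ is a legal history that equals $W$ at all sufficiently early times, equals $W'$ at all sufficiently late times, and contains $W\cap W'$ throughout.
- $\Sigma$ is *seamless* if every linked pair has a bridge.

**Example 5.2.** The following rules describe a treaty between $x$ and $y$. We omit the variables.

$$\begin{aligned}
&\mathsf{sign}(\tau)\Rightarrow\mathsf{pre}(\tau-1),&&\mathsf{sign}(\tau)\Rightarrow\mathsf{post}(\tau+1),\\
&\mathsf{pre}(\tau)\Rightarrow\mathsf{pre}(\tau-1),&&\mathsf{post}(\tau)\Rightarrow\mathsf{post}(\tau+1),\\
&\mathsf{pre}(\tau)\Rightarrow\mathsf{idle}(\tau),&&\mathsf{post}(\tau)\Rightarrow\mathsf{idle}(\tau),\\
&\mathsf{pre}(\tau)\wedge\mathsf{idle}(\tau+1)\Rightarrow\mathsf{pre}(\tau+1),\quad&&\mathsf{pre}(\tau)\wedge\mathsf{post}(\tau)\Rightarrow\bot.
\end{aligned}$$

The closure of $\mathsf{sign}(0)$ equals $\{\mathsf{pre},\mathsf{idle}\}$ before time $0$ and $\{\mathsf{post},\mathsf{idle}\}$ after it. These two constant histories are therefore linked. A bridge would keep $\mathsf{idle}$ true throughout, so $\mathsf{pre}$ could never end. The rule set is not seamless.

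### 5.2 The dichotomy

**Theorem 5.3.** *Let $\Sigma$ be a recurring rule set, with rules and capture as in Section 2.*

1. *If $\Sigma$ is seamless, then one finite-dimensional flow box configuration captures $\Sigma$ over all of $\mathbb Z$. In particular, $s_\Sigma(T)=O(1)$.*
2. *If $\Sigma$ is not seamless, then $s_\Sigma(T)=\Theta(T)$.*
3. *Given $\Sigma$ and $m$, it is decidable which case holds.*

The appendix gives the complete proof. For the lower bound, we slide a change along the timeline. In a small configuration, Radon's theorem mixes the resulting representations into one in which the interruption has disappeared, and this yields a bridge.

The construction is the harder direction. We encode the successive phases of a closure by coordinates that grow at increasing rates and overtake one another. The difficulty is that the rules must hold at *every* point, including mixtures of unrelated phases. We enforce them with finitely many linear tests, each indexed by a guess of the mixture. Entropy weights ensure that a test matters only when its guess is nearly right. The bridges then determine which atoms must be subject to that test.

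### 5.3 Inference patterns

Call $\Sigma$ *forward* if, in every rule with a head other than $\bot$, the head is no earlier than any body atom. *Backward* rule sets are defined symmetrically.

**Corollary 5.4.** *A flow box configuration captures $\Sigma$ over $\mathbb Z$ in each of the following cases: $\Sigma$ is forward; $\Sigma$ is backward; every rule of $\Sigma$ with a head other than $\bot$ has one body atom.*

Thus, the obstruction needs both intersection rules and inference in both directions of time. For Example 5.2, it persists even if regions may be curved.

**Proposition 5.5.** *If arbitrary convex regions in $\mathbb R^d$ capture the rules of Example 5.2 over $\{1,\dots,T\}$, then $d\ge T-3$.*

*Proof.* For each $1<\theta<T$, the atom $\mathsf{sign}(\theta)$ is consistent, so its region contains a point $p_\theta$. This point lies in the regions of $\mathsf{pre}(1)$, of $\mathsf{post}(T)$, and of $\mathsf{idle}(\tau)$ for all $\tau\ne\theta$.

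If $T-2\ge d+2$, split these points by Radon's theorem and let $q$ lie in both convex hulls. Each $\mathsf{idle}$ region misses at most one of the points, so it contains one whole part, and hence $q$. Also $q$ satisfies $\mathsf{pre}(1)$ and $\mathsf{post}(T)$. The intersection rule then gives $\mathsf{pre}(T)$, contradicting mutual exclusion. ∎

## 6 Summary and Outlook

For recurring rules about one entity pair with bounded bodies, polyhedral regions need either constant or linear size, and seamlessness decides which. Constant size is always attained by boxes under a single linear map, and this covers all forward rule sets.

Our constants are large and not optimized, and the entity vectors that refute non-entailed rules have coordinate ratios exponential in the time gaps involved. Finding economical and trainable versions of the construction remains open. So do the corresponding classifications for general convex regions and for composition.

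## A Proof of Theorem 5.3

We state three lemmas, prove them in turn, and then combine them.

*Grouping* time by $P$ treats $P$ consecutive time stamps as one. Letters become pairs $(a,i)$ with $0\le i<P$, and each rule is replaced by its $P$ shifts. Bodies, closures, linked pairs and bridges are merely renamed.

**Lemma A.1.** *One can compute a $P$ such that the following hold after grouping by $P$.*

1. *Every rule of $\Sigma$ lies within two adjacent times.*
2. *Whether a rule is entailed does not change when a gap of length at least $2$ between consecutive time stamps of the rule is replaced by another such gap.*
3. *The linked pairs are exactly the pairs of constant histories with values $\mathrm{cl}(B)(\tau)$ and $\mathrm{cl}(B)(\tau')$, where $B$ is a consistent body and $\tau<\tau'$ are at distance at least $2$ from all times of $B$. For a suitable $c$, the bodies in Definition 5.1 can be chosen within $[-n-c,n+c]$.*

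We work in grouped time unless stated otherwise. A *layer* is a set of letters. A *walk* is a sequence of layers in which no two consecutive layers violate a rule. By item 1, the legal histories are the bi-infinite walks. Walks can be intersected layerwise, and joined at a common layer. We identify a constant history with its layer.

For constant legal histories $V\subseteq W$, a *descent* is a finite walk from $W$ to $V$ through layers between $V$ and $W$. An *ascent* is such a walk from $V$ to $W$. For constant legal $W,W'$, we have:

> $(*)$ A bridge from $W$ to $W'$ exists if and only if there are a descent from $W$ to $W\cap W'$ and an ascent from $W\cap W'$ to $W'$.

Indeed, intersecting a bridge with $W$ and with $W'$ gives the two walks, and joining the two walks gives a bridge.

**Lemma A.2.** *If $\Sigma$ is not seamless, then $s_\Sigma(T)=\Omega(T)$.*

**Lemma A.3.** *Let $k,L\ge1$. Let $W_0,\dots,W_k$ be constant legal histories with a bridge from $W_i$ to $W_j$ whenever $i<j$. For $1\le j\le k$, let $w_j$ be a legal history equal to $W_{j-1}$ on $(-\infty,-L]$ and to $W_j$ on $[L,\infty)$. For $\theta_1<\dots<\theta_k$ with gaps exceeding $2L$, let $w^{\boldsymbol\theta}$ equal $w_j(\cdot-\theta_j)$ on $[\theta_{j-1}+L,\theta_{j+1}-L]$, where $\theta_0=-\infty$ and $\theta_{k+1}=\infty$.*

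*Then there are a number $G$, an invertible matrix $U$ preserving a coordinate $\beta_0$, and closed polyhedral cones $K_a$ for the letters $a$, such that the histories*

$$\mathrm{hist}(p)(\tau)=\{a:U^\tau p\in K_a\}$$

*have the following properties.*

1. *$\mathrm{hist}(p)$ is legal for every $p\ne0$.*
2. *If all gaps of $\boldsymbol\theta$ are at least $G$, then $\mathrm{hist}(p)=w^{\boldsymbol\theta}$ for some $p$ with $\beta_0=1$.*

### A.1 Proof of Lemma A.1

First group by a number $\omega\ge1$ that bounds the time span of every rule of $\Sigma$. Item 1 then holds, and it survives further grouping.

Consider the layers that occur in legal histories, and let $S$ be the relation "may be followed by" on them. A rule is not entailed exactly when we can choose such a layer for each of its time stamps so that the body is present, the head is absent, and consecutive choices at distance $n$ are related by $S^n$. In particular, entailment is decidable.

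Some power $S^q$ is idempotent, so $S^{n+q}=S^n$ for all $n\ge q$. Put $P=q\omega$. A gap of at least two $P$-groups spans more than $q$ of the $\omega$-groups, and changing it by one $P$-group changes it by $q$ of them. This proves item 2.

For item 3, let $(W,W')$ be linked. By item 2, $\mathrm{cl}(B)$ is constant on every interval at distance at least $2$ from the times of $B$. As $|B|\le m$, for large $n$ the range $[-n,-c]$ contains such an interval longer than a period of $W$. Thus $W$ is constant and has the stated form. The same holds for $W'$.

Conversely, take $B,\tau,\tau'$ as in item 3, with layers $W,W'$, and shift so that $\tau=0$. Let $c$ bound $\tau'$ and the absolute values of the times of $B$. Move the atoms before $\tau$ back by $n$, and those after $\tau'$ forward by $n$. The new body lies within $[-n-c,n+c]$. By item 2, it is consistent, and its closure equals $W$ on $[-n,0]$ and $W'$ on $[\tau',\tau'+n]$. Hence the constant histories $W,W'$ are legal and linked. ∎

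### A.2 Proof of Lemma A.2

Let $(W,W')$ be a linked pair without a bridge, with $c$ as in Lemma A.1. After a shift, the horizon contains the grouped times $[-n,2n]$ for some $n=\Omega(T)$. Take a configuration capturing $\Sigma$, and suppose that $\lfloor n/2c\rfloor>f(d+1)$.

For each $\theta\in\{c,3c,5c,\dots\}$ with $\theta\le n-c$, shifting gives a consistent body $B_\theta$ within $[-n,2n]$ whose closure is $W$ on $[0,\theta-c]$ and $W'$ on $[\theta+c,n]$. There are $\lfloor n/2c\rfloor$ such bodies.

Let $Z$ consist of the letters of $W$ at time $0$ and the letters of $W\cap W'$ at all times in $[0,n]$. Each atom of $Z$ belongs to all but at most one of the closures $\mathrm{cl}(B_\theta)$. Let $\overline Z$ be the set of atoms over $[0,n]$ whose region contains $\Omega\cap\bigcap_{z\in Z}X_z$.

We claim that $\overline Z(n)\subseteq W'$. Let $h$ be an atom at time $n$ whose letter is outside $W'$. The rule $B_\theta\Rightarrow h$ is not entailed, so some point $p_\theta$ lies in all regions of $B_\theta$ but outside $X_h$. Since entailed rules are satisfied, $p_\theta\in X_z$ for all $z\in Z\cap\mathrm{cl}(B_\theta)$.

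At least $d+2$ of these points violate the same half-space of $X_h$. Split them by Radon's theorem, and let $q\in\Omega$ lie in both convex hulls. Then $q$ also violates that half-space. For $z\in Z$, the convex region $X_z$ misses at most one of the points, so it contains one whole part, and hence $q$. Thus $h\notin\overline Z$, proving the claim.

The set $\overline Z$ is closed under the rules of $\Sigma$ that lie within $[0,n]$ and have an atom as head, because the configuration satisfies them. Therefore $\overline Z\cap W$ is a walk: it violates no rule with head $\bot$, since it is contained in $W$. It starts at $W$, ends at $W\cap W'$, and contains $W\cap W'$ throughout, so it is a descent.

The time-reversed argument gives an ascent from $W\cap W'$ to $W'$. By $(*)$ there is a bridge, a contradiction. Hence $2df\ge f(d+1)\ge\lfloor n/2c\rfloor=\Omega(T)$. ∎

### A.3 Proof of Lemma A.3

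In this proof we treat $\bot$ as an extra letter that belongs to no legal history or walk. As the head of a rule, it is placed at the time of one of the body atoms.

**Step 1: Descents and ascents.** Let $C_j=\bigcap_\tau w_j(\tau)$. This is a constant legal history, being the intersection of all shifts of $w_j$. We have:

- a descent from $W_i$ to $W_i\cap V$, if $V=W_j$ and $i\le j$, or if $V=C_j$ and $i<j$;
- an ascent from $W_i\cap V$ to $W_i$, if $V\in\{W_j,C_j\}$ and $i\ge j$.

For $V=W_j$, this follows from $(*)$. For the descent with $V=C_j$, note that $\tau\mapsto\bigcap_{s\le\tau}w_j(s)$ is a legal history leading from $W_{j-1}$ to $C_j$. Precede it by a bridge from $W_i$ to $W_{j-1}$, and intersect the result with $W_i$. The ascent is symmetric. By repeating an end layer, we give all these walks the same length $\ell\ge1$.

Set

$$D=5L+3\ell,\qquad H=L+D+1,\qquad \Lambda=2H+1,\qquad\Gamma=3\Lambda,$$

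and let $\lambda_j=2j\Gamma$ and $\rho_j=(2j-1)\Gamma$. For a sufficiently large integer $N$, put

$$\eta=N^{-1/2},\qquad\varepsilon=N^{-2},\qquad E=e^{\eta N}=e^{\sqrt N}.$$

In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, with constants depending only on $k,L,\ell$.

**Step 2: The matrix and its signals.** A point $p$ has coordinates $\beta_0,\dots,\beta_k$ and $\alpha_{j,\theta}$, for $1\le j\le k$ and $\theta\in\mathbb Z/2N\mathbb Z$. The dimension is $n=k+1+2kN$, so $\varepsilon n\to0$. The matrix $U$ replaces $\beta_j$ by $e^{\eta\lambda_j}\beta_j$, and $\alpha_{j,\theta}$ by $e^{\eta\rho_j}\alpha_{j,\theta+1}$. Both $U$ and $U^{-1}$ preserve $\beta_0$ and the orthant $p\ge0$.

Write $[s]_b$ for $s$ truncated to $[-b,b]$. Define $\varphi$ on $\mathbb Z$ by $\varphi(0)=0$ and $\varphi(s+1)-\varphi(s)=[2s+1]_\Lambda$. Then $\varphi$ is even, and $0\le\varphi(s)\le\Lambda|s|$.

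We use three kinds of *signals*, where $\theta\in\mathbb Z$. At each time, a signal is a linear function of $p$.

$$\begin{aligned}
v_j(\tau)&=\beta_j\,e^{\eta\lambda_j\tau},\\
u_{j,\theta}(\tau)&=\alpha_{j,\theta}\,e^{\eta(\rho_j\tau+\varphi(\tau-\theta))},\\
g_{j,\theta}(\tau)&=\big(E^{2\Lambda}\alpha_{j,\theta+N}-\beta_{j-1}e^{-\eta\Gamma\theta}-\beta_je^{\eta\Gamma\theta}\big)\,e^{\eta(\rho_j\tau-|\tau-\theta|/2)}.
\end{aligned}$$

Intuitively, $v_j$ stands for phase $j$, and $u_{j,\theta}$ for transition $j$ occurring at time $\theta$. The *guards* $g_{j,\theta}$ handle the times at which a cyclic index wraps around.

Each signal $z$ has a legal history $w_z$, a set of times at which it is *active*, and a *rank*:

| $z$ | $w_z$ | active at $\tau$ | rank |
|---|---|---|---|
| $v_j$ | $W_j$ | always | $\lambda_j$ |
| $u_{j,\theta}$ | $w_j(\cdot-\theta)$ | $-N\le\tau-\theta<N$ | $\rho_j+[-\theta]_H$ |
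| $g_{j,\theta}$ | $C_j$ | $-2N\le\tau-\theta\le2N$ | $\rho_j$ |

Passing from $p$ to $Up$ amounts to increasing both $\tau$ and $\theta$ by one. This respects histories and activity. Ranks are used only at time $0$.

At each time $\tau$, every coordinate has exactly one active signal of type $v$ or $u$, called its *carrier*. For $p\ge0$, let $\mu_\tau\in\mathbb R^n_{\ge0}$ list the values of the carriers, and let $|\mu_\tau|$ be their sum. The rank of a coordinate is that of its carrier at time $0$. There are $J=k+1+k(2H+1)$ ranks. By the choice of $H$:

> **(F1)** Carriers at time $0$ of equal rank have the same history on $[-D-1,D+1]$.

One time step multiplies each signal by a factor $e^{\eta r}$, where the *rate* $r\in[0,2k\Gamma]$ does not depend on $p$. This also holds for the entries of $\mu_\tau$ when their carrier changes, because $\varphi(N)=\varphi(-N)$. Thus:

> **(F2)** Over at most $D+1$ steps, each signal and each entry of $\mu_\tau$ changes by a factor $e^{O(\eta)}$.

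Moreover, ranks order the rates:

> **(F3)** Let $z$ be a signal. On the step $0\to1$, each entry of lower rank than $z$ has a rate at least $\frac12$ below that of $z$. On the step $-1\to0$, each entry of higher rank has a rate at least $\frac12$ above that of $z$.

To check (F3), note that all rates of the signals $u_{j,\theta}$ and $g_{j,\theta}$ lie within $\Lambda$ of $\rho_j$. So only comparisons among these signals, for a fixed $j$, need attention. With $s=-\theta$, the signal $u_{j,\theta}$ has rate $\rho_j+[2s+1]_\Lambda$ on $0\to1$, and rate $\rho_j+[2s-1]_\Lambda$ on $-1\to0$. Both rates strictly increase when $[s]_H$ does. A guard has the rank of $s=0$ and rate $\rho_j\pm\frac12$. Finally, an entry whose carrier changes on $-1\to0$ has the lowest rank for its $j$, so it raises no further case.

**Step 3: Entropy weights.** Let $\mathcal N$ be the finite set of probability vectors proportional to some vector in $\{1,\dots,n^2\}^n$. It is invariant under permutations of the coordinates. For $\nu\in\mathcal N$ and $\mu\ge0$, define the linear form

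$$\|\mu\|_\nu=\sum_i\mu(i)\Big(1+\frac{\ln(1/\nu(i))}{3\ln n}\Big).$$

Since $\nu(i)\ge n^{-3}$, we have $|\mu|\le\|\mu\|_\nu\le2|\mu|$. The next fact is a quantitative form of the strict propriety of the logarithmic scoring rule.

> **(F4)** If $\mu\neq0$ and $\|\mu\|_\nu\le e^{O(\eta)}\|\mu\|_{\nu'}$ for all $\nu'\in\mathcal N$, then $\pi=\mu/|\mu|$ satisfies $\|\pi-\nu\|_1=o(1)$.

Indeed, take $\nu'(i)$ proportional to $\max(1,\lceil n^2\pi(i)\rceil)$. Then $\nu'(i)\ge\pi(i)/(1+1/n)$, so $\mathrm{KL}(\pi\|\nu')\le1/n$. Also,

$$\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\pi\|\nu')=3\ln n\,\big(\|\pi\|_\nu-\|\pi\|_{\nu'}\big)\le O(\eta\ln n)=o(1).$$

Pinsker's inequality gives (F4).

Put $\kappa=1/(12J(2k\Gamma+1))$. A rank is *$\nu$-heavy* if its coordinates have total $\nu$-mass at least $\kappa$.

**Step 4: The cones.** A *test* is a pair $(z,\nu)$, where $z$ is a signal active at time $0$ and $\nu\in\mathcal N$. The point $p$ *passes* it if

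$$z(0)\le\varepsilon\|\mu_0\|_\nu .$$

To each test we attach a set $F=F_{z,\nu}$ of atoms, which will be false whenever the test fails. Let $F(0)$ consist of all letters outside $w_z(0)$.

For negative times, put $F(\tau)=\emptyset$ if no $\nu$-heavy rank is at most the rank of $z$. Otherwise, choose a carrier $z^-$ at time $0$ with such a rank, and a walk $Y^-$ on $(-\infty,0]$ satisfying

$$w_{z^-}\cap w_z\subseteq Y^-\subseteq w_{z^-},\qquad Y^-=w_{z^-}\text{ on }(-\infty,-D],\qquad Y^-(0)=w_{z^-}(0)\cap w_z(0).$$

Then put $F(\tau)=w_{z^-}(\tau)\setminus Y^-(\tau)$ for $\tau<0$.

We verify that $Y^-$ exists. Remove from $[-D,-L]$ the transition intervals $(\theta-L,\theta+L)$ of whichever of $z^-,z$ have type $u$. Since $D-5L=3\ell$, an interval of length $\ell$ remains. On it, $w_{z^-}$ is some $W_i$, and $w_z$ is some $W_j$ or $C_j$.

- If $z$ is a guard, then $i<j$. This is clear from the ranks unless $z^-=u_{j,\theta}$. In that case $\theta\ge0$, so the interval precedes the transition.
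- Otherwise $i\le j$. This is clear from the ranks unless both signals are copies of the same transition. In that case, either the transition of $z$ is no later than that of $z^-$, or both lie on the same side of the interval.

So Step 1 provides a descent on this interval. Let $Y^-$ follow $w_{z^-}$, then the descent, and then $w_{z^-}\cap w_z$.

For positive times, define $F$ symmetrically. Use a carrier $z^+$ whose rank is heavy and at least the rank of $z$, if there is one, and a walk $Y^+$ on $[0,\infty)$ with an ascent inside $[L,D]$.

By construction, $F$ lies within $[-D,D]$ and is disjoint from $w_z$. Define

$$K_a=\{p\ge0:\ U^{-\tau}p\text{ passes }(z,\nu)\text{ whenever }a\in F_{z,\nu}(\tau)\}.$$

These are finitely many homogeneous linear inequalities, so $K_a$ is a polyhedral cone. For $p\ge0$, the letter $a$ is absent from $\mathrm{hist}(p)(\tau)$ exactly when some $U^\sigma p$ fails a test with $a\in F(\tau-\sigma)$.

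**Step 5: The ends of the activity ranges.** We show:

> **(F5)** Let $a\in\mathrm{hist}(p)(\tau)$. Let $z$ be active at some time within $D+1$ of $\tau$, with $a\notin w_z(\tau)$. Then $z(\tau)\le\varepsilon\|\mu_\tau\|_\nu$ for all $\nu\in\mathcal N$.

Shifting time only permutes the entries of $\mu$, so we may assume $\tau=0$. If $z$ is active at time $0$, the claim follows from the definition of $F(0)$.

Otherwise, $z$ is some $u_{j,\theta}$ or $g_{j,\theta}$, and so $a\notin C_j$. For $|\sigma|\le D+1$, the guard $g_{j,\sigma}$ is active, and therefore $g_{j,\sigma}(0)\le2\varepsilon|\mu_0|$. As $\beta_{j-1}+\beta_j\le|\mu_0|$, this gives

$$E^{2\Lambda}\alpha_{j,\sigma+N}\le2|\mu_0|\qquad(|\sigma|\le D+1).$$

- If $z=u_{j,\theta}$, then $N\le|\theta|\le N+D+1$. So $\theta\equiv\sigma+N \pmod{2N}$ for such a $\sigma$, and $z(0)\le2E^{-2\Lambda}e^{\eta\Lambda|\theta|}|\mu_0|\le3E^{-\Lambda}|\mu_0|$.
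- If $z=g_{j,\theta}$, then $2N<|\theta|\le2N+D+1$. So $\theta\equiv\sigma\pmod{2N}$ for such a $\sigma$, and $z(0)\le2E^{-1}|\mu_0|$.

Both bounds are at most $\varepsilon|\mu_0|$, which proves (F5).

**Step 6: Every nonzero point has a legal history.** Outside the orthant the history is empty, so let $p\ge0$ and $p\ne0$. Suppose that $\mathrm{hist}(p)$ contains the body $B$ of a rule instance but not its head $h$. After a shift, there is a test $(z,\nu)$ with $h\in F$ and

$$z(0)>\varepsilon\|\mu_0\|_\nu. \tag{1}$$

Since this test fails, no atom of $B$ is in $F$. All atoms of the rule lie within $[-D-1,D+1]$.

*The guess $\nu$ is nearly right.* The history $w_z$ is legal and omits $h$, so it omits some atom of $B$, say at time $\tau^*$. By (F5),

$$z(\tau^*)\le\varepsilon\|\mu_{\tau^*}\|_{\nu'}\quad\text{for all }\nu'\in\mathcal N. \tag{2}$$

Combining (1), (2) and (F2) gives the hypothesis of (F4) for $\mu_0$. Thus $\nu$ is within $o(1)$ of $\mu_0/|\mu_0|$.

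*Carriers of heavy rank contain the body.* It follows that every heavy rank has a carrier $z'$ with $z'(0)\ge\kappa|\mu_0|/(2n)$. If $w_{z'}$ omitted an atom of $B$, then (F5) and (F2) would give $z'(0)\le3\varepsilon|\mu_0|$. This is impossible because $\varepsilon n\to0$. By (F1), the history of every carrier of heavy rank contains $B$.

The rule spans at most two adjacent times, so it lies in $(-\infty,0]$ or in $[0,\infty)$. Assume the former.

*Case 1: $z^-$ exists.* The walk $Y^-$ omits $h$, so it omits an atom of $B$. This atom belongs to $w_{z^-}$, and therefore to $F$. This is a contradiction.

*Case 2: $z^-$ does not exist.* Then $F$ is empty at negative times, so $h$ is at time $0$. The atom chosen at time $\tau^*$ is not in $F$, so $\tau^*=-1$.

Let $r$ be the rate of $z$ on the step $-1\to0$. All heavy ranks exceed the rank of $z$, so by (F3) their entries have rates at least $r+\frac12$. The other entries contribute a fraction at most $2(J\kappa+o(1))\le3J\kappa$ of $\|\mu_0\|_\nu$. The average rate, weighted by contributions to $\|\mu_0\|_\nu$, is therefore at least

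$$r+\tfrac12-3J\kappa(2k\Gamma+1)=r+\tfrac14 .$$

Hence

$$\frac{\|\mu_{-1}\|_\nu}{\|\mu_0\|_\nu}\le1-\eta\big(r+\tfrac14\big)+O(\eta^2)\le e^{-\eta r}=\frac{z(-1)}{z(0)}.$$

With (1), this gives $z(-1)>\varepsilon\|\mu_{-1}\|_\nu$, contradicting (2).

A rule in $[0,\infty)$ is handled in the same way. Case 1 uses $Y^+$. In Case 2, we have $\tau^*=1$, and the average rate on $0\to1$ is at least $\frac14$ below the rate of $z$.

Thus $\mathrm{hist}(p)$ is closed under all rules. If it contained $\bot$ at time $\tau$, then (F5) would bound every entry of $\mu_\tau$ by $2\varepsilon|\mu_\tau|$, which is impossible since $2\varepsilon n<1$. This proves property 1.

**Step 7: The intended histories occur.** Let all gaps of $\boldsymbol\theta$ be at least $G=N+H$. Put

$$\beta_0=1,\qquad\beta_j=\beta_{j-1}e^{-2\eta\Gamma\theta_j},\qquad c_j=\beta_je^{\eta\Gamma\theta_j},\qquad\alpha_{j,\theta_j}=N^3c_j,$$

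and set all other coordinates to zero. With $s=\tau-\theta_j$ and $q=c_je^{\eta\rho_j\tau}$, we have

$$v_{j-1}(\tau)=qe^{-\eta\Gamma s},\qquad v_j(\tau)=qe^{\eta\Gamma s},\qquad u_{j,\theta_j}(\tau)=N^3qe^{\eta\varphi(s)}.$$

Call a signal $z$ *large* at $\tau$ if it is active and $z(\tau)>\varepsilon|\mu_\tau|$. We claim that then $w_z=w^{\boldsymbol\theta}$ on $[\tau-D,\tau+D]$.

- *Guards are never large.* The signal $g_{j,\theta}$ is negative if $\alpha_{j,\theta+N}=0$. Otherwise $|\theta-\theta_j|\ge N$, and its first factor is at most $c_j(N^3E^{2\Lambda}-E^{3\Lambda})<0$.
- *A large $u_{j,\theta}$ has $\theta=\theta_j$.* Any other nonzero active copy has $|s|\ge N$, so its value is at most $N^3qE^\Lambda$, whereas $|\mu_\tau|\ge qE^{3\Lambda}$. For $\theta=\theta_j$, the claim follows from $|s|\le N$ and the choice of $G$.
- *A large $v_j$ has $\theta_j+H<\tau<\theta_{j+1}-H$*, which implies the claim. Indeed, let $j\ge1$. If $-N\le s\le H$, then $u_{j,\theta_j}$ is active and $v_j/u_{j,\theta_j}\le e^{\eta\Gamma H}N^{-3}<\varepsilon$. If $s<-N$, then $v_j/v_{j-1}\le E^{-2\Gamma}<\varepsilon$. The upper bound on $\tau$ is symmetric.

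Suppose that an atom is absent from $\mathrm{hist}(p)$. Then it is omitted by the history of a signal that is large at a time within $D$ of it. By the claim, it is absent from $w^{\boldsymbol\theta}$.

Conversely, at each time $\tau$ some carrier $z$ has $z(\tau)\ge|\mu_\tau|/n>2\varepsilon|\mu_\tau|$. By (F5) and the claim, $\mathrm{hist}(p)(\tau)\subseteq w_z(\tau)=w^{\boldsymbol\theta}(\tau)$. This proves property 2. ∎

### A.4 Completing the proof

**Part 1.** Let $\Sigma$ be seamless.

*Finitely many instances of Lemma A.3 suffice.* Up to shift, a body with $i\le m$ atoms is described by its letters in time order and a vector of gaps in $\mathbb N^{i-1}$. Fix the letters, and fix a point $\gamma$ of the compact space $(\mathbb N\cup\{\infty\})^{i-1}$.

The infinite gaps of $\gamma$ divide the atoms into $k\ge1$ clusters. Choose $L$ such that every cluster has time span at most $L-2$. Start the clusters at times $\theta_1<\dots<\theta_k$ with gaps exceeding $2L$.

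By Lemma A.1(2), either all the resulting bodies are inconsistent, or their closures have the form $w^{\boldsymbol\theta}$ for fixed $W_0,\dots,W_k$ and $w_1,\dots,w_k$. These histories are legal, because each of their consecutive pairs of layers occurs in a closure. For $j<j'$, the pair $(W_j,W_{j'})$ is linked by Lemma A.1(3), so it has a bridge.

Lemma A.3 therefore realizes the closures of all consistent bodies in a neighborhood of $\gamma$. By compactness, finitely many instances realize the closures of all consistent bodies.

Let $\widetilde U$ be the direct sum of their matrices, and let $\widetilde K_{(a,i)}$ be the product of their cones for the grouped letter $(a,i)$. The zero vector lies in every cone. So the history of a nonzero point is the intersection of the histories of its nonzero components, and it is legal. Every closure is realized by a point with one nonzero component, in which $\beta_0=1$.

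*Returning to the original time scale.* On $P$ copies of this space, define

$$U(p_0,\dots,p_{P-1})=(\widetilde Up_{P-1},p_0,\dots,p_{P-2}).$$

Let $\beta(p)$ be the sum of all coordinates named $\beta_0$, which $U$ preserves. For an original letter $a$, define the polyhedron

$$Q_a=\{p:\ \beta(p)=1\text{ and }p_i\in\widetilde K_{(a,i)}\text{ for all }i\},$$

and now let $\mathrm{hist}(p)(\tau)=\{a:U^\tau p\in Q_a\}$.

The map $U^\tau$ moves $p_i$ to position $(i+\tau)\bmod P$ and applies $\widetilde U^{\lfloor(i+\tau)/P\rfloor}$ to it. If $\beta(p)\neq1$, the history of $p$ is empty. Otherwise some $p_i$ is nonzero, and the history is an intersection of shifts of the ungrouped histories of the nonzero $p_i$. In both cases it is legal. Using only $p_0$ realizes the closure of any consistent body.

*Forming the boxes.* Let the rows of $M$ be all linear forms occurring in the definitions of the $Q_a$. Each $Q_a$ is then the preimage of a box under $M$. Let $\boldsymbol r^h$ be the box of the letter $r(x,y)$, and $\boldsymbol r^t$ the box of $r(y,x)$.

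For $p=\boldsymbol e_x+\boldsymbol b_y$ and $p'=\boldsymbol e_y+\boldsymbol b_x$, the predicted history of the pair $(x,y)$ is

$$\mathrm{hist}(p)\cap\mathrm{swap}(\mathrm{hist}(p')),$$

where $\mathrm{swap}$ exchanges $x$ and $y$. This history is always legal, so every entailed rule is satisfied.

If $B\Rightarrow h$ is not entailed, then $B$ is consistent and $h\notin\mathrm{cl}(B)$. Choose $p$ realizing $\mathrm{cl}(B)$ and $p'$ realizing $\mathrm{cl}(\mathrm{swap}(B))$. The predicted history is $\mathrm{cl}(B)$, so the rule is not satisfied. Hence the configuration captures $\Sigma$ over $\mathbb Z$.

**Part 2.** Lemma A.2 gives the lower bound. For the upper bound, work in the original time scale. Let $\Omega\subseteq\mathbb R^{2|\mathbf R|T}$ be the convex hull of the indicator vectors of legal histories restricted to $\{1,\dots,T\}$, and put $X_a=\{p\in\Omega:p_a\ge1\}$.

A point in all regions of a body is a convex combination of legal histories containing that body. So entailed rules are satisfied. Every other rule fails at the indicator vector of a legal history that violates it. This configuration has size $2|\mathbf R|T$.

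**Part 3.** By Lemma A.1, all linked pairs arise from triples $B,\tau,\tau'$ whose consecutive times differ by at most $2$. Up to shift there are finitely many such triples, and their layers are computable because entailment is decidable. A bridge from $W$ to $W'$ exists exactly when some walk leads from $W$ to $W'$ through layers containing $W\cap W'$. This is reachability in a finite graph. ∎

## B Proof of Corollary 5.4

By Theorem 5.3, it suffices to show that $\Sigma$ is seamless. Take a linked pair $W=\mathrm{cl}(B)(\tau)$, $W'=\mathrm{cl}(B)(\tau')$ as in Lemma A.1(3).

**Forward and backward rules.** Forward rules remain forward after grouping. Let $B_0$ consist of the atoms of $B$ before $\tau$, with the convention $\mathrm{cl}(\emptyset)=\emptyset$. A derivation of an atom at time $\tau$ uses no later atoms, so $\mathrm{cl}(B_0)(\tau)=W$. By Lemma A.1(2), $\mathrm{cl}(B_0)$ equals $W$ on all of $[\tau,\infty)$.

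Hence $\mathrm{cl}(B)$ contains $W$ throughout $[\tau,\tau']$. Extending this segment by $W$ on the left and $W'$ on the right gives a bridge. The backward case follows by reversing time.

**Single body atoms.** Consider the history $(\mathrm{cl}(B)\cap W)\cup(W\cap W')$. As a union of legal histories, it satisfies every rule with one body atom. As a subset of $W$, it satisfies every rule with head $\bot$. Its restriction to $[\tau,\tau']$ is therefore a descent from $W$ to $W\cap W'$.

Likewise, $(\mathrm{cl}(B)\cap W')\cup(W\cap W')$ gives an ascent from $W\cap W'$ to $W'$. By $(*)$, a bridge exists. ∎
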